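\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[left=1in,right=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}

\def\bR{\mathbb R}
\def\bN{\mathbb N}
\def\bK{{\bf K}}
\def\bx{{\bf x}}
\def\cB{{\cal B}}
\def\cD{{\cal D}}
\def\cL{{\cal L}}
\def\cR{{\cal R}}
\def\cS{{\cal S}}
\def\ri{{\rm i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\nor}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Continuous Multi-task Kernels with the Linear Representer Theorem Are Green Functions of Contraction Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Song and Zhang proved that a vector-valued reproducing kernel Banach space with the $\ell^1$ norm has the linear representer theorem if and only if all Lebesgue constants of its kernel are at most $1$. We determine the continuous kernels, vanishing at infinity, for which this happens. After a change of basis in the output space, they are exactly the Green functions of semigroups that contract the supremum norm. The basis is given by an explicit two-point formula, and in this basis the representer theorem remains true when arbitrary outputs are missing. Neither symmetry nor positive definiteness is assumed, and any norm on the task coefficients is allowed. For translation invariant kernels and the $\ell^1$ norm we obtain a L\'evy--Khintchine classification. It gives exact parameter ranges for matrix exponential, damped cosine and bivariate Mat\'ern kernels.
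\end{abstract}

\section{Introduction}

Reproducing kernel Banach spaces (RKBSs) with the $\ell^1$ norm give sparse kernel methods a function space to work in. Computation in these spaces relies on the linear representer theorem, which puts the centers of a minimizer at the sampling points. This paper identifies the continuous multi-task kernels that have this property and shows that they obey a stronger representer theorem.

In a reproducing kernel Hilbert space the representer theorem holds for every kernel \cite{KW}. With the $\ell^1$ norm it is a severe restriction. Song, Zhang and Hickernell \cite{SZH} showed that for scalar kernels it is equivalent to the bound $1$ on all Lebesgue constants. Lin, Song and Zhang \cite[Theorem 3.2]{LSZ} proved the equivalence for multi-task kernels. Chen, Zhang and Zhang \cite{CZZ} extended it to group lasso norms, and Wang, Song and Zhang \cite{WSZ} recently found its counterpart for $\ell^p$ quasi-norms with $p<1$.

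These criteria involve the inverse of every Gram matrix, and they leave open which kernels satisfy them. The positive examples in \cite{CZZ,LSZ,SZH} are $e^{-|x-y|}$, the kernels $\min\{x,y\}-\theta xy$ with $|\theta|\le1$, and their products with a constant matrix. Such a product interpolates each task separately, so its interpolant passes no information from one task to another.

Our main result, Theorem \ref{thm:main}, concerns bounded continuous kernels that have non-singular Gram matrices and vanish at infinity. It holds for every norm on the task coefficients, and it strengthens the theorem of \cite{LSZ} for these kernels in three ways. First, the linear representer theorem holds if and only if the kernel, after a continuous change of output basis, is the Green function of a contraction semigroup on the space of vector-valued continuous functions. Second, in this basis the representer theorem survives the deletion of arbitrary outputs. For the $\ell^1$ norm, each scalar observation then contributes one scalar coefficient. Third, the independence assumption of \cite{LSZ} becomes a consequence of the Lebesgue constant condition. At non-isolated points the basis is essentially unique and can be computed from Gram matrices of two points. Continuity cannot be dropped: the second conclusion fails for a kernel with a single point of discontinuity.

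For translation invariant kernels and the $\ell^1$ norm, the result becomes an explicit formula for the inverse of the Fourier transform, with one inequality for each task. It yields kernels that couple the tasks and settles concrete families. For example, if $B$ is a positive definite matrix, then $e^{-|x-y|B}$ has the linear representer theorem exactly when $B^2$ is diagonally dominant.

We use several ideas from potential theory. It is classical that Green functions of Markov processes satisfy maximum principles; see \cite{DMS} for the matrix case. Hunt's converse was extended to non-positive operators by Hirsch \cite{Hirsch} through the notion of codissipativity, and related semigroups were studied by Faraut \cite{Faraut} and Roth \cite{Roth}. Our passage between a sign condition at maxima and a semigroup follows this line, and for a single task it is a variant of those results. The difficulty with several tasks is that the Lebesgue constant condition does not give the sign condition: the former is invariant under changes of output basis, and the latter is not. The main new step, Proposition \ref{prop:frame}, constructs a basis in which the sign condition holds. Its closest precedent known to us is due to Kresin and Maz'ya \cite{KM}. They showed that the Euclidean maximum modulus principle forces the principal part of a second order strongly elliptic system to be a matrix times a scalar operator. Here no differential operator is given and the norm is arbitrary.

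Section \ref{sec:spaces} recalls the spaces and formulates interpolation with missing outputs. Section \ref{sec:rep} proves the main theorem. Section \ref{sec:ti} classifies translation invariant kernels, and Section \ref{sec:ex} contains the examples.

\section{Vector-valued RKBSs with the $\ell^1$ Norm}\label{sec:spaces}

Write $\bN_r:=\{1,\dots,r\}$. Fix a norm $\|\cdot\|$ on $\bR^d$, and let $\|u\|_*:=\max_{\|c\|\le1}c^\top u$ be its dual norm. For a matrix, $\|A\|_*$ is the operator norm induced by the dual norm. For $g:X\to\bR^d$ we put $\|g\|_\infty:=\sup_{t\in X}\|g(t)\|_*$. The following definition is that of \cite{LSZ} without the requirement $\bK^\top=\bK$.

\begin{definition}[Admissible Multi-task Kernel]
A kernel $\bK:X\times X\to\bR^{d\times d}$ is admissible if
\begin{description}
\item[(A1)] the block matrix $\bK[\bx]:=[\bK(x_k,x_j)]_{j,k}$ is invertible for each finite set $\bx=\{x_j\}\subseteq X$;
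\item[(A2)] $\bK$ is bounded;
\item[(A3)] $\sum_t\|c_t\|<\infty$ and $\sum_t\bK(t,\cdot)c_t=0$ imply that every $c_t$ is zero.
\end{description}
\end{definition}

The associated RKBS $\cB_\bK$ consists of the functions $f=\sum_{t\in X}\bK(t,\cdot)c_t$ for which $\|f\|_{\cB_\bK}:=\sum_t\|c_t\|$ is finite. The $\ell^1$ norm on $\bR^d$ gives the spaces of \cite{LSZ}, and the $\ell^p$ norms give group lasso spaces as in \cite{CZZ}. The space has the {\it linear representer theorem} if, for all data on each finite set $\bx$, some interpolant of minimal norm has the form $\sum_{x\in\bx}\bK(x,\cdot)c_x$.

We shall work mostly on the dual side. Put
$$
H(t,x):=\bK(t,x)^\top,\qquad
\cS_\bx:=\Big\{\sum_{x\in\bx}H(\cdot,x)b_x:\ b_x\in\bR^d\Big\},\qquad
\cB_0^\#:=\bigcup_{\bx}\cS_\bx .
$$
Under (A1), a function $g\in\cS_\bx$ is determined by its values on $\bx$, and these are arbitrary. Its coefficients $b_x(g)$ are unique, and we set $b_x(g):=0$ for $x\notin\bx$.

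\medskip
({\bf Lebesgue Constant Condition}) For every nonempty finite $\bx\subseteq X$,
\begin{equation}\label{LC}
\|g\|_\infty=\max_{x\in\bx}\|g(x)\|_*\quad\mbox{for all }g\in\cS_\bx .
\end{equation}
For the $\ell^1$ norm, transposing the map $g|_\bx\mapsto g(t)$ turns this into the condition $\sup_t\|\bK[\bx]^{-1}\bK_\bx(t)\|_1\le1$ of \cite{LSZ}, where $\bK_\bx(t)$ is the column of blocks $\bK(t,x_j)$.

The norm divides the tasks into groups. Fix a decomposition $\bR^d=Y_1\oplus\dots\oplus Y_r$ into nonzero subspaces, with projections $P_a$, such that
\begin{equation}\label{split}
\|c\|=\sum_{a=1}^r\|P_ac\|,\qquad c\in\bR^d,
\end{equation}
and such that no $Y_a$ can be split further in this way. For the $\ell^1$ norm the $Y_a$ are the coordinate axes, and for a strictly convex norm $r=1$. With $\Pi_a:=P_a^\top$ we have $\|u\|_*=\max_a\|\Pi_au\|_*$.

We call $(c,u)$ a {\it dual pair} if $\|u\|_*\le1$ and $c^\top u=\|c\|$. By (\ref{split}), $(P_ac,u)$ and $(P_ac,\Pi_au)$ are then dual pairs too. We say that $(x,c)\in X\times\bR^d$ {\it norms} $g$ if $c^\top g(x)=\|c\|\,\|g\|_\infty$. In that case each $(x,P_ac)$ norms $g$.

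Now let $M(x)$, $x\in X$, be invertible matrices, and put $G(t,x):=H(t,x)M(x)$. For a nonempty finite set $\Omega\subseteq X\times\bN_r$ and data $y_{x,a}\in Y_a$, consider
\begin{equation}\label{missing}
\min\big\{\|f\|_{\cB_\bK}:\ P_aM(x)^\top f(x)=y_{x,a}\mbox{ for all }(x,a)\in\Omega\big\}.
\end{equation}
Thus only some groups of coordinates of $M(x)^\top f(x)$ are observed at each point. Let
$$
\cS^\Omega:=\Big\{\sum_{(x,a)\in\Omega}\bK(x,\cdot)c_{x,a}:c_{x,a}\in Y_a\Big\},\qquad
\cS_\Omega:=\Big\{\sum_{(x,a)\in\Omega}G(\cdot,x)\beta_{x,a}:\beta_{x,a}\in\Pi_a\bR^d\Big\},
$$
and let $\|g\|_\Omega:=\max_{(x,a)\in\Omega}\|\Pi_ag(x)\|_*$. We say that $\cB_\bK$ has the {\it linear representer theorem with missing outputs} relative to $M$ if (\ref{missing}) has a minimizer in $\cS^\Omega$ for all $\Omega$ and all data.

\begin{lemma}\label{lem:dual}
Let $\bK$ be admissible. Problem (\ref{missing}) has a minimizer in $\cS^\Omega$ for all data if and only if $\|g\|_\infty=\|g\|_\Omega$ for all $g\in\cS_\Omega$.
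\end{lemma}
\begin{proof}
For $f=\sum_t\bK(t,\cdot)c_t$ and $g\in\cS_\Omega$, the number
$$
(f,g):=\sum_tc_t^\top g(t)=\sum_{(x,a)\in\Omega}\beta_{x,a}^\top P_aM(x)^\top f(x)
$$
depends on $f$ only through its observations. It is at most $\|f\|_{\cB_\bK}\|g\|_\infty$, and at most $\|f\|_{\cB_\bK}\|g\|_\Omega$ if $f\in\cS^\Omega$.

For necessity, let $f_0\in\cS^\Omega$ be a minimizer for the observations of $\bK(t,\cdot)c$. Then $c^\top g(t)=(f_0,g)\le\|c\|\,\|g\|_\Omega$, and $t$ and $c$ are arbitrary.

For sufficiency, the hypothesis and (A1) show that $(\beta_{x,a})\mapsto(\Pi_ag(x))_{(x,a)\in\Omega}$ is an injective map of a finite-dimensional space to itself. It is therefore onto, which gives
$$
\|f_0\|_{\cB_\bK}=\max\{(f_0,g):g\in\cS_\Omega,\ \|g\|_\infty\le1\},\qquad f_0\in\cS^\Omega .
$$
In particular $f_0$ is determined by its observations. Counting dimensions, any data are matched by some $f_0\in\cS^\Omega$. If $f$ matches the same data, the formula gives $\|f_0\|_{\cB_\bK}\le\|f\|_{\cB_\bK}$.
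\end{proof}

For $\Omega=\bx\times\bN_r$ the matrices $M(x)$ play no role, and the lemma is the criterion of \cite{CZZ,LSZ}.

\section{Representer Theorems}\label{sec:rep}

In this section $X$ is a locally compact separable metric space. We write $C_0$ for the space of continuous functions $X\to\bR^d$ that vanish at infinity, with the norm $\|\cdot\|_\infty$. We assume that
\begin{equation}\label{standing}
\bK\mbox{ is continuous and satisfies (A1) and (A2), and }\cB_0^\#\subseteq C_0 .
\end{equation}
The last condition is automatic when $X$ is compact.

\subsection{The Output Basis}

We begin with a density lemma, proved by an argument of Korovkin type.

\begin{lemma}\label{lem:dense}
Suppose (\ref{LC}) holds. Then $x\mapsto H(\cdot,x)b$ is continuous from $X$ to $C_0$ for each $b$, the space $\cB_0^\#$ is dense in $C_0$, and (A3) holds.
\end{lemma}
\begin{proof}
The function $H(\cdot,x)b-H(\cdot,y)b$ attains its norm on $\{x,y\}$. This gives the first claim.

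Let $\bx_k$ be increasing finite sets with dense union, and let $I_k\varphi\in\cS_{\bx_k}$ interpolate $\varphi\in C_0$ on $\bx_k$. Then $\|I_k\varphi\|_\infty\le\|\varphi\|_\infty$. Fix $t\in X$ and a dual pair $(c,u)$ with $\|c\|=1$. Let $\nu$ be a weak$^*$ cluster point of the functionals $\varphi\mapsto c^\top I_k\varphi(t)$. It has norm at most $1$. Moreover $\nu(g)=c^\top g(t)$ on $\bigcup_k\cS_{\bx_k}$, and hence on $\cB_0^\#$ by the first claim.

For $y\ne t$, take $g\in\cS_{\{t,y\}}$ with $g(t)=u$ and $g(y)=0$. Then $\nu(g)=\|g\|_\infty=1$. If $\varphi$ is supported where $\|g\|_*<1/2$ and $\|\varphi\|_\infty\le1/2$, then $\|g\pm\varphi\|_\infty\le1$, so $\nu(\varphi)=0$. Thus the vector measure $\nu$ is supported at $t$. Testing on $\cS_{\{t\}}$ shows that $\nu(\varphi)=c^\top\varphi(t)$ for all $\varphi$.

Hence $I_k\varphi\to\varphi$ pointwise and boundedly. By dominated convergence, a finite vector measure that annihilates $\cB_0^\#$ is zero. This proves density. Applied to $\sum_tc_t\delta_t$, it proves (A3).
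\end{proof}

Let $\cD$ be the group of matrices $\sum_a\lambda_a\Pi_a$ with all $\lambda_a>0$. If $\Pi_aA\ne0$ for every $a$, define
$$
\nor{A}:=\sum_{a=1}^r\frac{\Pi_aA}{\|\Pi_aA\|_*}.
$$
For the $\ell^1$ norm this divides each row of $A$ by its $\ell^1$ norm. The map is continuous, and $\nor{DA}=\nor{A}$ for $D\in\cD$. We call $A$ {\it normalized} if $A=\nor A$. The normalized matrices form a compact set.

The next lemma is a statement about the norm alone. Its eigenvector argument is familiar from the theory of $L$-summands and multipliers \cite{Behrends}.

\begin{lemma}\label{lem:geom}
Let $\theta_k\to1$. Suppose that $\nor{A_k}$ is defined and that
$$
c^\top A_ku\ge\theta_k\|A_k^\top c\|\quad\mbox{for all dual pairs }(c,u).
$$
Then $\nor{A_k}\to I$.
\end{lemma}
\begin{proof}
Fix $a$, and let $B$ be a cluster point of $A_k^\top P_a/\|\Pi_aA_k\|_*$. We must show that $B=P_a$. We have $B=BP_a$, and $B$ has operator norm $1$ for $\|\cdot\|$. The hypothesis for $(P_ac,u)$ gives $(Bc)^\top u\ge\|Bc\|$ for every dual pair $(c,u)$.

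Let $c$ be an exposed point of the unit ball. Thus for some $u$ with $\|u\|_*=1$ it is the only point of the ball satisfying $c^\top u=1$. The last inequality forces $Bc$ to be a nonnegative multiple of $c$. By Straszewicz's theorem \cite[Section 18]{Rock}, the ball is the closed convex hull of its exposed points. Hence $B$ is diagonalizable with nonnegative eigenvalues.

Let $R_l$ be the spectral projections of $B$. The convex function $\sum_l\|R_lc\|$ equals $1$ at exposed points, so it is at most $1$ on the ball. Therefore $\|c\|=\sum_l\|R_lc\|$ for all $c$. By (\ref{split}), each exposed point lies in one of $Y_1,\dots,Y_r$. So $Y_a$ is spanned by eigenvectors of $B$ and is invariant under every $R_l$. Since $Y_a$ cannot be split, $B$ is a nonnegative scalar on $Y_a$. As $B=BP_a$ has norm $1$, it equals $P_a$.
\end{proof}

Call a matrix $N$ {\it compatible at $x$} if
\begin{equation}\label{compat}
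c^\top Nb_x(g)\ge0\quad\mbox{whenever $g\in\cB_0^\#$ and $(x,c)$ norms $g$.}
\end{equation}
Since $c$ may be replaced by $P_ac$, compatibility is preserved under left multiplication by $\cD$. For $y\ne x$ let
$$
S(x,y):=H(x,x)-H(x,y)H(y,y)^{-1}H(y,x).
$$
Nonzero compatible matrices are easy to find by compactness. The point of the following proposition is that they can be taken invertible and continuous in $x$.

\begin{proposition}\label{prop:frame}
Suppose (\ref{LC}) holds. There is a continuous map $x\mapsto N(x)$ such that each $N(x)$ is invertible, normalized and compatible at $x$. If $x$ is not isolated, then $N(x)$ is the only normalized matrix compatible at $x$, and
\begin{equation}\label{formula}
N(x)=\lim_{y\to x}\nor{S(x,y)} .
\end{equation}
\end{proposition}
\begin{proof}
{\it Step 1: existence.} Fix $x$. For a finite set $\bx\ni x$ and $g\in\cS_\bx$, let $g'\in\cS_{\bx\setminus\{x\}}$ interpolate $g$ on $\bx\setminus\{x\}$, with $g'=0$ if $\bx=\{x\}$. The difference $g-g'$ depends only on $b_x(g)$. Hence
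\begin{equation}\label{schur}
g(x)-g'(x)=S_\bx b_x(g)
\end{equation}
for a matrix $S_\bx$, which is invertible by (A1). Note that $S_{\{x,y\}}=S(x,y)$. By (\ref{LC}), $\|g'\|_\infty\le\|g\|_\infty$. So $S_\bx$, and with it $\nor{S_\bx}$, satisfies (\ref{compat}) for $g\in\cS_\bx$. Direct the finite sets by inclusion. Any cluster point of the net $\nor{S_\bx}$ is then normalized and compatible at $x$.

{\it Step 2: non-isolated points.} Let $x$ be non-isolated, and let $N$ be any normalized matrix compatible at $x$. For $y\ne x$ put
$$
S:=S(x,y),\quad W:=H(x,y)H(y,y)^{-1},\quad A:=NS^{-1},\quad\lambda_a:=\|\Pi_aA\|_* .
$$
As $y\to x$, continuity gives $S\to0$ and $W\to I$. Also $\lambda_a\ge1/\|S\|_*\to\infty$.

The function $g\in\cS_{\{x,y\}}$ with $g(x)=u$ and $g(y)=v$ has $b_x(g)=S^{-1}(u-Wv)$. By (\ref{LC}) and (\ref{compat}),
\begin{equation}\label{two}
c^\top A(u-Wv)\ge0\quad\mbox{for all dual pairs $(c,u)$ and all }\|v\|_*\le1 .
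\end{equation}
Minimizing over $v$ gives
$$
c^\top Au\ge\|W^\top A^\top c\|\ge\|W^{-1}\|_*^{-1}\|A^\top c\| .
$$
Lemma \ref{lem:geom} now shows that $\Pi_aA/\lambda_a\to\Pi_a$ for each $a$.

The numbers $\lambda_a$ may grow at different rates, so we need a better bound on the off-diagonal blocks. Let $c\in Y_a$ be a unit vector, and let $(c,u)$ be a dual pair with $u=\Pi_au$. The function $h:=H(\cdot,x)H(x,x)^{-1}u$ has norm $1$. Thus $v:=h(y)$ satisfies $\|v\|_*\le1$ and $S^{-1}(u-Wv)=H(x,x)^{-1}u$. If $a'\ne a$ and $\|w\|_*\le1$, then $(c,u\pm\Pi_{a'}w)$ are dual pairs. Applying (\ref{two}) to them gives $|c^\top A\Pi_{a'}w|\le c^\top NH(x,x)^{-1}u$. Therefore
$$
\|\Pi_aA\Pi_{a'}\|_*\le\|H(x,x)^{-1}\|_*,\qquad a\ne a' .
$$
With $D:=\sum_a\lambda_a\Pi_a$, the two estimates yield
$$
AD^{-1}=\sum_{a,a'}\lambda_{a'}^{-1}\Pi_aA\Pi_{a'}\longrightarrow I .
$$
So $A$ is invertible for $y$ near $x$, and hence so is $N$. Moreover $DS=(AD^{-1})^{-1}N\to N$, which gives $\nor{S}=\nor{DS}\to N$. This proves uniqueness and (\ref{formula}).

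{\it Step 3: isolated points.} Taking $g=H(\cdot,x)b$ in (\ref{schur}) shows that $\|S_\bx\|_*\le2\|H(x,x)\|_*$. Let $S$ be a cluster point of the net $S_\bx$. It is compatible at $x$. Given a dual pair $(c,u)$ with $\|c\|=1$, Lemma \ref{lem:dense} provides $h\in\cB_0^\#$ within $1/4$ of $u{\bf 1}_{\{x\}}$. By (\ref{schur}) and (\ref{LC}), $c^\top S_\bx b_x(h)\ge3/4-1/4$ for all large $\bx$. Hence $S^\top c\ne0$. So $S$ is invertible, and we put $N(x):=\nor S$.

{\it Step 4: continuity.} Let $x$ be non-isolated, let $x_k\to x$, and suppose that $N(x_k)\to N$. By compactness and Step 2, it suffices to show that $N$ is compatible at $x$. Let $(x,c)$ norm $g\in\cS_\bx$, where $x\in\bx$. Replace $x$ by $x_k$ in $\bx$. Let $g_k$ be the interpolant on the new set that takes the value $g(x)$ at $x_k$ and agrees with $g$ at the other points. By (\ref{LC}), $(x_k,c)$ norms $g_k$. By (A1) and continuity, $b_{x_k}(g_k)\to b_x(g)$. Passing to the limit in (\ref{compat}) finishes the proof.
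\end{proof}

\subsection{Minimal Norm Interpolation}

An {\it output basis} is a bounded continuous map $M$ from $X$ to the invertible $d\times d$ matrices. Given $M$ and a positive Radon measure $\mu$ with support $X$, put $G(t,x)=H(t,x)M(x)$ as before and
$$
V\varphi:=\int_XG(\cdot,x)\varphi(x)\,d\mu(x).
$$
By dominated convergence, $V\varphi\in C_0$ if $\varphi\in C_0$ has compact support. If $\mu$ is finite, $V$ is a bounded operator on $C_0$. The next lemma does not use (A1).

\begin{lemma}\label{lem:max}
Suppose that for all compactly supported $\varphi\in C_0$,
\begin{equation}\label{sign}
c^\top\varphi(x)\ge0\quad\mbox{whenever $(x,c)$ norms }V\varphi .
\end{equation}
Then every nonzero $g=\sum_{x\in\bx}G(\cdot,x)\beta_x$ is normed by some $(x,c)$ with $x\in\bx$, $\|c\|=1$ and $c^\top\beta_x\ge0$. If $X=\bR^n$, $\mu$ is Lebesgue measure and $G$ is translation invariant, it suffices to assume (\ref{sign}) for $\varphi\in C_c^\infty$.
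\end{lemma}
\begin{proof}
For $x\in\bx$ choose continuous functions $\rho_{x,k}\ge0$ of integral $1$ whose compact supports shrink to $x$ and are disjoint for different $x$. Put $\varphi_k:=\sum_x\rho_{x,k}\beta_x$ and $g_k:=V\varphi_k$. Then $g_k\to g$ locally uniformly, so $g_k\ne0$ for large $k$. Let $\chi_k$ be a compactly supported cutoff equal to $1$ where $\|g_k\|_*\ge\|g_k\|_\infty/2$. Choose $\varepsilon_k>0$ so small that $h_k:=V(\varphi_k-\varepsilon_k\chi_kg_k)$ satisfies
$$
\|h_k-g_k\|_\infty\le\min\{1/k,\ \|g_k\|_\infty/4\}.
$$
Let $(t_k,c_k)$ norm $h_k$, with $\|c_k\|=1$. Then $c_k^\top g_k(t_k)\ge\|g_k\|_\infty/2$. Hence $\chi_k(t_k)=1$, and (\ref{sign}) gives $c_k^\top\varphi_k(t_k)>0$. So $t_k$ lies in the support of some $\rho_{x,k}$ with $c_k^\top\beta_x>0$. Along a subsequence, $x$ is fixed and $c_k\to c$. Then $c^\top\beta_x\ge0$, and for every $t$,
$$
\|g(t)\|_*=\lim_k\|h_k(t)\|_*\le\lim_kc_k^\top h_k(t_k)=c^\top g(x).
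$$
In the translation invariant case take $\rho_{x,k}$ and $\chi_k$ smooth. Then $g_k$ is smooth as well.
\end{proof}

We recall the Lumer--Phillips theorem \cite{LP}. Let ${\cal A}$ be a densely defined operator on a Banach space. If $\|g-\lambda{\cal A}g\|\ge\|g\|$ for all $\lambda>0$ and all $g$ in its domain, and $I-\lambda{\cal A}$ is onto for some $\lambda>0$, then ${\cal A}$ generates a strongly continuous semigroup of contractions. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Assume (\ref{standing}), and fix a finite positive Borel measure $\mu$ with support $X$. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\bK$ is admissible and $\cB_\bK$ has the linear representer theorem.
\item[\rm(ii)] The Lebesgue constant condition (\ref{LC}) holds.
\item[\rm(iii)] $\bK$ is admissible and $\cB_\bK$ has the linear representer theorem with missing outputs relative to some output basis $M$.
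\item[\rm(iv)] For some output basis $M$, the operator $V$ is injective and $-V^{-1}$ generates a strongly continuous semigroup of contractions on $C_0$.
\end{enumerate}
Suppose these conditions hold. Then one output basis serves in both (iii) and (iv), and the limit $N(x)$ in (\ref{formula}) exists and is invertible at each non-isolated $x$. At such a point, every basis in (iv) satisfies $N(x)M(x)\in\cD$, and for every basis in (iii) the matrix $N(x)M(x)$ commutes with all $\Pi_a$. If $X$ has no isolated points, these two conditions characterize the bases in (iv) and (iii), respectively.
\end{theorem}
\begin{proof}
Taking $\Omega=\bx\times\bN_r$ shows that (iii) implies (i). Lemma \ref{lem:dual} shows that (i) implies (ii).

Assume (ii). Then $\bK$ is admissible by Lemma \ref{lem:dense}. Take $N$ from Proposition \ref{prop:frame}, and let $M$ be any output basis with $N(x)M(x)\in\cD$ for all $x$. One choice is $M=N^{-1}/\|N^{-1}\|_*$. Each $M(x)^{-1}$ is compatible at $x$, which means that
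\begin{equation}\label{discrete}
c^\top\beta_x\ge0\quad\mbox{whenever $x\in\bx$ and $(x,c)$ norms }\sum_{z\in\bx}G(\cdot,z)\beta_z .
\end{equation}

{\it Proof of (iii).} Write a nonzero $g\in\cS_\Omega$ as $\sum_{x\in\bx}G(\cdot,x)\beta_x$, where $\Pi_a\beta_x=0$ for $(x,a)\notin\Omega$. Put
$$
g_\varepsilon:=\sum_{x\in\bx}G(\cdot,x)\big(\beta_x-\varepsilon g(x)\big).
$$
By (\ref{LC}), $g_\varepsilon$ is normed by some $(x,c)$ with $x\in\bx$ and $c$ a unit vector in some $Y_a$. For small $\varepsilon>0$ we have $c^\top g(x)>0$, so (\ref{discrete}) gives $c^\top\beta_x>0$. Thus $(x,a)\in\Omega$ and $\|g_\varepsilon\|_\infty=\|g_\varepsilon\|_\Omega$. Let $\varepsilon\to0$ and apply Lemma \ref{lem:dual}. The spaces $\cS_\Omega$ do not change if $M(x)$ is multiplied on the right by an invertible matrix commuting with all $\Pi_a$. So (iii) holds for the resulting bases too.

{\it Proof of (iv).} Let $\varphi\in C_0$. By Lemma \ref{lem:dense}, $V\varphi$ is the integral of a bounded continuous $C_0$-valued function. It is therefore a uniform limit of finite sums $g=\sum_{x\in\bx}w_xG(\cdot,x)\varphi(x)$ with $w_x>0$. Such a sum is normed by some $(x,c)$ with $x\in\bx$ and $\|c\|=1$, and $c^\top\varphi(x)\ge0$ by (\ref{discrete}). Hence $\|g+\lambda\varphi\|_\infty\ge\|g\|_\infty$ for $\lambda>0$. In the limit,
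\begin{equation}\label{codiss}
\|V\varphi+\lambda\varphi\|_\infty\ge\|V\varphi\|_\infty,\qquad\varphi\in C_0,\ \lambda>0.
\end{equation}
Concentrating $\varphi$ near a point shows that the closure of the range of $V$ contains $\cB_0^\#$. So the range is dense. If $V\varphi_0=0$, apply (\ref{codiss}) to $\varphi+\varphi_0/\lambda$ and let $\lambda\to0$. This gives $\|V\varphi+\varphi_0\|_\infty\ge\|V\varphi\|_\infty$ for all $\varphi$. Letting $V\varphi\to-\varphi_0$ yields $\varphi_0=0$. Finally, $V+\lambda I$ is onto for $\lambda>\|V\|$. The Lumer--Phillips theorem applies to $-V^{-1}$.

{\it From (iv) to (ii).} Let $M$ be any basis in (iv), with semigroup $T_s$. If $(x,c)$ norms $g=V\varphi$, then $c^\top T_sg(x)\le c^\top g(x)$. Differentiating at $s=0$ gives (\ref{sign}). Lemma \ref{lem:max} then gives (\ref{LC}).

{\it The bases in (iv).} Keep this $M$ and fix $\bx$. Let $Q$ send the values on $\bx$ of $\sum_{x\in\bx}G(\cdot,x)\beta_x$ to $(\beta_x)_{x\in\bx}$. By Lemma \ref{lem:max}, $I+\lambda Q$ does not decrease the maximum norm for any $\lambda>0$. So the matrices $e^{-sQ}$ are contractions, and differentiating as above gives (\ref{discrete}). Thus $M(x)^{-1}$ is compatible at $x$. At a non-isolated point, Proposition \ref{prop:frame} gives $\nor{M(x)^{-1}}=N(x)$, that is, $N(x)M(x)\in\cD$.

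{\it The bases in (iii).} Let $x$ be non-isolated, and suppose that $\Pi_aN(x)M(x)\Pi_{a'}\ne0$ for some $a\ne a'$. Choose a unit vector $c\in Y_a$ with $c^\top N(x)M(x)\Pi_{a'}\ne0$, and a dual pair $(c,u)$ with $u=\Pi_au$. Put $b_0:=H(x,x)^{-1}u$, and choose $b\in M(x)\Pi_{a'}\bR^d$ with $c^\top N(x)(b-b_0)>0$. Let $g\in\cS_{\{x,y\}}$ satisfy $b_x(g)=b$ and $g(y)=H(y,x)b_0$. Then $\|g(y)\|_*\le1$ by (\ref{LC}), and
$$
g(x)=u+S(x,y)(b-b_0).
$$
This function lies in $\cS_\Omega$ for $\Omega:=\{(x,a')\}\cup(\{y\}\times\bN_r)$. For $y$ near $x$ we have $\|g\|_\Omega\le1$, because $\Pi_{a'}g(x)\to0$. However, (\ref{formula}) gives
$$
c^\top g(x)=1+\|\Pi_aS(x,y)\|_*\big(c^\top N(x)(b-b_0)+o(1)\big)>1 .
$$
By Lemma \ref{lem:dual}, $M$ does not satisfy (iii).
\end{proof}

Kernels that do not vanish at infinity are covered by restriction. Condition (\ref{LC}) holds on $X$ if and only if it holds on every compact subset, and the theorem applies to each such subset. Also, Steps 1, 2 and 4 of Proposition \ref{prop:frame} do not use decay. So (i) and (iii) are equivalent for every continuous admissible kernel on a metric space without isolated points.

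\subsection{Regularization Networks}

Write $f_\Omega:=(P_aM(x)^\top f(x))_{(x,a)\in\Omega}$ for the observations of $f$. The usual reduction to interpolation, as in \cite{LSZ}, gives the following.

\begin{corollary}
Let $M$ be as in Theorem \ref{thm:main}(iii). Let $L\ge0$ be a continuous loss, and let $\phi:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and unbounded. For every $\Omega$ and $\lambda>0$, the functional $L(f_\Omega)+\lambda\phi(\|f\|_{\cB_\bK})$ attains its minimum over $\cB_\bK$ in $\cS^\Omega$.
\end{corollary}
\begin{proof}
Replacing $f$ by the minimal norm function in $\cS^\Omega$ with the same observations does not increase the functional. On the finite-dimensional space $\cS^\Omega$ it is continuous and coercive.
\end{proof}

\section{Translation Invariant Kernels}\label{sec:ti}

Let $X=\bR^n$ and $H(t,x)=\Phi(t-x)$, where $\Phi:\bR^n\to\bR^{d\times d}$ is continuous and vanishes at infinity. We do not assume (A1). Let $C_0^2$ be the space of functions whose derivatives of order at most $2$ are continuous and vanish at infinity. We call $\cL$ an {\it invariant accretive operator} if $\cL f(t)=\Lambda(f(t+\cdot))$, where $\Lambda:C_0^2\to\bR^d$ is bounded and linear and $c^\top\Lambda f\ge0$ whenever $(0,c)$ norms $f$.

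A {\it L\'evy generator} is a scalar operator
$$
L\phi={\rm tr}(Q\nabla^2\phi)+b\cdot\nabla\phi+\int_{y\ne0}\big(\phi(\cdot+y)-\phi-{\bf 1}_{|y|<1}\,y\cdot\nabla\phi\big)\,d\nu(y),
$$
where $Q$ is positive semidefinite, $b\in\bR^n$, $\nu\ge0$ and $\int\min\{1,|y|^2\}\,d\nu<\infty$. Its {\it exponent} $\psi$ is defined by $Le^{\ri\xi\cdot t}=-\psi(\xi)e^{\ri\xi\cdot t}$, and $\psi(\xi)=O(1+|\xi|^2)$. We use Courr\`ege's theorem \cite{Courrege}, \cite[Theorem 11.5]{Schilling} in the following form. If a linear functional $\ell$ on $C_c^\infty(\bR^n)$ satisfies $\ell(\phi)\le0$ whenever $\phi(0)=\max\phi$, then $\ell(\phi)=L\phi(0)-q\phi(0)$ for a L\'evy generator $L$ and some $q\ge0$.

\begin{theorem}\label{thm:ti}
The kernel $\bK$ is admissible and $\cB_\bK$ has the linear representer theorem if and only if there are an invertible matrix $M$ and an invariant accretive operator $\cL$ such that
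\begin{equation}\label{green}
\cL\big((\Phi M)*\varphi\big)=\varphi\quad\mbox{for all }\varphi\in C_c^\infty(\bR^n;\bR^d).
\end{equation}
In that case the matrix $N$ in (\ref{formula}) is constant, every $M\in N^{-1}\cD$ can be used, and $\cL$ is the only bounded operator from $C_0^2$ to the bounded functions that satisfies (\ref{green}).

For the $\ell^1$ norm, the equivalence holds with $\cL$ restricted to the operators
\begin{equation}\label{LK}
(\cL f)_i=-L_if_i+q_if_i-\sum_{j=1}^d\int f_j(\cdot+y)\,dm_{ij}(y),\qquad
\sum_{j=1}^d|m_{ij}|(\bR^n)\le q_i,\quad i\in\bN_d,
\end{equation}
where the $L_i$ are L\'evy generators, the $q_i$ are constants and the $m_{ij}$ are finite signed measures.
\end{theorem}
\begin{proof}
{\it Sufficiency.} Put $G:=\Phi M$. By (\ref{green}), the operator $V\varphi=G*\varphi$ satisfies (\ref{sign}) for smooth $\varphi$. Lemma \ref{lem:max} gives (\ref{LC}). If $g=\sum_{x\in\bx}G(\cdot-x)\beta_x$ vanishes on $\bx$, it therefore vanishes everywhere. Convolving with a scalar test function $\rho$ and applying $\cL$ gives $\sum_x\rho(\cdot-x)\beta_x=0$. So all $\beta_x$ are zero, and (A1) holds. Theorem \ref{thm:main} now applies.

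For the $\ell^1$ norm, the operators (\ref{LK}) are accretive. Indeed, suppose that $(0,c)$ norms $f$ and $c_i\ne0$. Then $\sgn(c_i)f_i$ attains the value $\|f\|_\infty$ at $0$, so
$$
\sgn(c_i)(\cL f)_i(0)\ge\Big(q_i-\sum_j|m_{ij}|(\bR^n)\Big)\|f\|_\infty\ge0 .
$$

{\it Necessity.} Since $S(x,y)$ depends only on $x-y$, the matrix $N$ is constant. Fix $M\in N^{-1}\cD$, and put $G:=\Phi M$ and $w(t):=e^{-|t|^2}$. Theorem \ref{thm:main} with $d\mu=w\,dt$ gives a contraction semigroup $T_s$. Define
$$
\Lambda_sf:=s^{-1}\big(f(0)-T_sf(0)\big),\qquad\cR:=\{G*\varphi:\varphi\in C_c^\infty\}.
$$
Then $c^\top\Lambda_sf\ge0$ whenever $(0,c)$ norms $f$. Since $G*\varphi=V(\varphi/w)$, we have $\Lambda_s(G*\varphi)\to\varphi(0)$ as $s\to0$.

By Lemma \ref{lem:dense}, $\cR$ is dense in $C_0$. It is stable under convolution with scalar test functions, so it is dense in $C_0^2$. This proves the uniqueness statement. Let $Z\subseteq C_0^2$ consist of the functions that vanish at $0$ together with their first derivatives. It is closed and of finite codimension, so it has a finite-dimensional complement inside $\cR$. In particular, each $f\in C_0^2$ is a limit of elements of $\cR\cap(f+Z)$. By Taylor's formula there is a constant $\kappa$ with
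$$
\|f(t)\|_*\le\kappa\|f\|_{C^2}\,(1-w(t)),\qquad f\in Z .
$$

Let $(c,u)$ be a dual pair with $\|c\|=1$. Approximating $wu$, we find $h\in\cR$ with $h(0)=u$ and $\|h(t)\|_*\le1-(1-w(t))/2$. If $f\in Z$ and $\|f\|_{C^2}\le1/(2\kappa)$, then $(0,c)$ norms $h\pm f$. Hence $|c^\top\Lambda_sf|\le c^\top\Lambda_sh$, and the right side stays bounded as $s\to0$. Letting $c$ run through a basis, we see that the $\Lambda_s$ are uniformly bounded on $Z$ for small $s$. They are also bounded on its complement in $\cR$, and hence on $C_0^2$. As they converge on $\cR$, they converge on $C_0^2$ to a bounded map $\Lambda$. It defines an invariant accretive operator satisfying (\ref{green}).

{\it The $\ell^1$ norm.} Fix $i$. Since $T_s$ is a contraction, $(T_sf)_i(0)=\sum_j\int f_j\,d\sigma_j$ for measures, depending on $s$, with $\sum_j|\sigma_j|(\bR^n)\le1$. Let $\sigma_i=\sigma^+-\sigma^-$ be the Jordan decomposition. Put
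$$
\ell_s(\phi):=\frac1s\int(\phi-\phi(0))\,d\sigma^+,\quad q^s:=\frac{1-\sigma^+(\bR^n)}s,\quad
m_i^s:=-\frac{\sigma^-}s,\quad m_j^s:=\frac{\sigma_j}s\ \ (j\ne i).
$$
Then
$$
(\Lambda_sf)_i=-\ell_s(f_i)+q^sf_i(0)-\sum_j\int f_j\,dm_j^s,\qquad\sum_j|m_j^s|(\bR^n)\le q^s .
$$
Taking $f=we_i$, with $e_i$ the $i$th coordinate vector, gives $q^s\le(\Lambda_sf)_i$. So $q^s$ stays bounded. Along a sequence $s\to0$, the numbers $q^s$ converge and the measures $m_j^s$ converge weak$^*$. The inequality between them persists. The functionals $\ell_s$ then converge to a bounded functional on $C_0^2$ that satisfies the hypothesis of Courr\`ege's theorem. Its representation extends from $C_c^\infty$ to $C_0^2$ by density. Adding the constant $q$ from that theorem to $\lim q^s$ gives row $i$ of (\ref{LK}).
\end{proof}

Suppose that $\Phi$ is integrable, and let $\hat\Phi(\xi):=\int\Phi(t)e^{-\ri\xi\cdot t}dt$. Let $\psi_i$ be the exponent of $L_i$. Taking Fourier transforms, we see that (\ref{green}) holds for the operator (\ref{LK}) if and only if $\hat\Phi(\xi)$ is invertible for all $\xi$ and
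\begin{equation}\label{fourier}
\hat\Phi(\xi)^{-1}=M\Psi(\xi),\qquad
\Psi_{ij}(\xi):=\delta_{ij}\big(q_i+\psi_i(\xi)\big)-\int e^{\ri\xi\cdot y}\,dm_{ij}(y).
\end{equation}
We next determine which generators $L_i$ occur. Let $U_i$ be the probability measure with Fourier transform $1/(1+\psi_i)$, so that convolution with $U_i$ is the resolvent $(1-L_i)^{-1}$.

\begin{proposition}
If an operator (\ref{LK}) satisfies (\ref{green}), then each $U_i$ has a continuous density vanishing at infinity. Conversely, suppose that each $U_i$ has such a density and that the inequalities in (\ref{LK}) are strict. Then for every invertible $M$, formula (\ref{fourier}) defines an integrable admissible kernel with the linear representer theorem for the $\ell^1$ norm.
\end{proposition}
\begin{proof}
Write $\cL f=\diag(1-L_i)f-B*f$, where $B$ is a matrix of finite measures, and put $U:=\diag(U_i)$. Convolving (\ref{green}) with $U$ gives, for $G=\Phi M$,
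\begin{equation}\label{resolvent}
G=U+U*B*G .
\end{equation}
This proves the first claim. For the converse, $1/(q_i+\psi_i)$ is the transform of a positive measure of mass $1/q_i$. Hence $I-\diag(q_i+\psi_i)^{-1}\Psi$ is the transform of a matrix of measures in which every row has total variation less than $1$. By a Neumann series, $\Psi^{-1}$ is the transform of a matrix $G$ of finite real measures. It satisfies (\ref{resolvent}), so it has an integrable continuous density vanishing at infinity. Take $\Phi:=GM^{-1}$.
\end{proof}

For real $\psi_i$, the condition on $U_i$ says that $1/(1+\psi_i)$ is integrable, which requires $n=1$. For complex exponents it is a classical question about L\'evy processes; see \cite[Section II.5]{Bertoin}.

\section{Examples of Admissible Multi-task Kernels}\label{sec:ex}

We first give an exact test, valid for every norm, for kernels on $\bR$ with a corner on the diagonal.

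\begin{theorem}\label{thm:corner}
Let $n=1$, and let $\Phi$ be as in Section \ref{sec:ti}, integrable, and with one-sided derivatives at $0$. Suppose that $J:=\Phi'(0-)-\Phi'(0+)$ is invertible and that
\begin{equation}\label{symbol}
J\hat\Phi(\xi)^{-1}=\xi^2I+C-\int e^{\ri\xi y}m(y)\,dy
\end{equation}
for a real matrix $C$ and an integrable real matrix function $m$. Then $\bK$ is admissible with the linear representer theorem if and only if
\begin{equation}\label{test}
c^\top Cu\ge\int\|m(y)^\top c\|\,dy\quad\mbox{for all dual pairs }(c,u).
\end{equation}
For the $\ell^1$ norm this reads $C_{ii}\ge\sum_{j\ne i}|C_{ij}|+\sum_j\int|m_{ij}(y)|\,dy$ for $i\in\bN_d$.
\end{theorem}
\begin{proof}
The operator $\cL f:=-f''+Cf-\int m(y)f(\cdot+y)\,dy$ satisfies (\ref{green}) with $M=J^{-1}$. If it is accretive, Theorem \ref{thm:ti} applies. Conversely, assume the representer theorem. Since $S(x,y)=|x-y|J+o(|x-y|)$, we have $N=\nor J$, and so $J^{-1}\in N^{-1}\cD$. By the uniqueness in Theorem \ref{thm:ti}, $\cL$ is accretive.

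It remains to compare accretivity with (\ref{test}). If $(0,c)$ norms $f$, then $c^\top f''(0)\le0$. So (\ref{test}) implies accretivity. For the converse, test accretivity on functions $f_k\in C_c^\infty$ that equal $u$ near $0$ and satisfy $\|f_k\|_\infty\le1$ and $\int c^\top mf_k\to\int\|m^\top c\|$. For the $\ell^1$ norm it is enough, by (\ref{split}), to check (\ref{test}) for coordinate vectors $c$.
\end{proof}

The theorem decides every kernel $\Phi(t)=\sum_ke^{-a_k|t|}A_k$ with finitely many terms, where $a_k>0$ and the $A_k$ are positive semidefinite with positive definite sum. Indeed, $J\hat\Phi^{-1}$ is then rational, has no real poles, and equals $\xi^2I+C+O(\xi^{-2})$ at infinity. Here are two further cases.

\begin{corollary}
{\rm(a)} Let $B$ be symmetric and positive definite. For the Euclidean norm, $e^{-|x-y|B}$ is admissible with the linear representer theorem. For the $\ell^1$ norm this holds if and only if $(B^2)_{ii}\ge\sum_{j\ne i}|(B^2)_{ij}|$ for all $i$.

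{\rm(b)} The scalar kernel $e^{-|x-y|}\cos\omega(x-y)$ is admissible with the linear representer theorem if and only if $\omega^2\le1/7$.
\end{corollary}
\begin{proof}
In (a), $J=2B$ and $\hat\Phi(\xi)=(\xi^2I+B^2)^{-1}2B$. So $C=B^2$ and $m=0$. In (b), put $p:=1+\omega^2$. Then $J=2$ and
$$
\frac2{\hat\Phi(\xi)}=\frac{(\xi^2+p)^2-4\omega^2\xi^2}{\xi^2+p}=\xi^2+1-3\omega^2+\frac{4\omega^2p}{\xi^2+p}.
$$
Thus $C=1-3\omega^2$ and $m(y)=-2\omega^2\sqrt p\,e^{-\sqrt p|y|}$, whose $L^1$ norm is $4\omega^2$.
\end{proof}

Unless $B$ is a multiple of $I$, the kernel in (a) is not a scalar kernel times a matrix. Coupled tasks may even have different smoothness. Consider the bivariate Mat\'ern kernels \cite{GKS} on $\bR$ with a common scale:
$$
\hat\Phi(\xi)=\begin{bmatrix}z^{-\nu_1-1/2}&\rho z^{-\nu_{12}-1/2}\\ \rho z^{-\nu_{12}-1/2}&z^{-\nu_2-1/2}\end{bmatrix},\qquad z:=1+\xi^2,
$$
where $\nu_1,\nu_2>0$ and $\nu_{12}\ge(\nu_1+\nu_2)/2$.

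\begin{theorem}
Let $0<|\rho|\le1/2$. This kernel is admissible with the linear representer theorem for the $\ell^1$ norm if and only if $\nu_1,\nu_2\le1/2$ and
$$
\nu_1=\nu_2=\nu_{12}\qquad\mbox{or}\qquad\nu_{12}\ge\nu_1+\nu_2+\tfrac12 .
$$
\end{theorem}
\begin{proof}
We use two standard facts. For $\beta\ge0$, $z^{-\beta}$ is the transform of a symmetric probability measure. For $0<\alpha\le1$, $z^\alpha-1$ is the exponent of a L\'evy generator. Put $\alpha_i:=\nu_i+1/2$, $\eta:=\nu_1+\nu_2+1/2-\nu_{12}$ and $\delta:=2\nu_{12}-\nu_1-\nu_2\ge0$. Then
$$
\hat\Phi^{-1}=\frac1{1-\rho^2z^{-\delta}}\begin{bmatrix}z^{\alpha_1}&-\rho z^\eta\\-\rho z^\eta&z^{\alpha_2}\end{bmatrix}.
$$
Suppose (\ref{fourier}) holds, and put $R:=M^{-1}$. Since $\Psi=O(z)$, we have $\alpha_1,\alpha_2\le1$. The off-diagonal entries of $\Psi=R\hat\Phi^{-1}$ are bounded. Hence so are $R_{12}z^{\alpha_2}-\rho R_{11}z^\eta$ and $R_{21}z^{\alpha_1}-\rho R_{22}z^\eta$. No row of $R$ vanishes, so either $\eta=\alpha_1=\alpha_2$ or $\eta\le0$. These are the two stated alternatives.

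Conversely, in the first alternative $\hat\Phi^{-1}$ is a constant invertible matrix times $z^{\alpha_1}$, which has the form (\ref{fourier}). In the second, $\eta\le0$ and $\delta\ge\alpha_1+\alpha_2$. Take $M=I$, $q_i=1$ and $\psi_i=z^{\alpha_i}-1$. The remaining terms in row $i$ of $\hat\Phi^{-1}$ are
$$
\sum_{k\ge1}\rho^{2k}z^{\alpha_i-k\delta}\qquad\mbox{and}\qquad-\sum_{k\ge0}\rho^{2k+1}z^{\eta-k\delta}.
$$
No power of $z$ here is positive. So these are transforms of measures whose total variations add up to $\sum_{k\ge1}|\rho|^k\le1$.
\end{proof}

We close by showing that continuity is needed in Theorem \ref{thm:main}.

\begin{proposition}
On $X=[0,1]$, with the $\ell^1$ norm on $\bR^2$, let
$$
\bK(t,x):=\begin{bmatrix}e^{-|t-x|}&e^{-t-x}\\e^{-t-x}&e^{-|t-x|}\end{bmatrix}\ \mbox{ for }(t,x)\ne(0,0),\qquad\bK(0,0):=2I .
$$
Then $\bK$ is admissible and $\cB_\bK$ has the linear representer theorem. The theorem with missing outputs fails for every choice of invertible matrices $M(x)$.
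\end{proposition}
\begin{proof}
Here $H=\bK$, and the kernel is symmetric in $t$ and $x$. A sum $g=\sum_xH(\cdot,x)b_x$ with summable coefficients has the form
$$
g(t)=(\phi(t),\phi(-t))^\top+\tau{\bf 1}_{\{0\}}(t)\,(1,-1)^\top,
$$
where $\tau:=b_{0,1}-b_{0,2}$ and $\phi(t):=\sum_x(b_{x,1}e^{-|t-x|}+b_{x,2}e^{-|t+x|})$. The exponential kernel on $[-1,1]$ is admissible and satisfies (\ref{LC}), by \cite{SZH} and Lemma \ref{lem:dense}. Since $\phi(0)$ and $\tau$ are the half sum and half difference of the entries of $g(0)$, conditions (A1), (A3) and (\ref{LC}) carry over to $\bK$. Lemma \ref{lem:dual} gives the linear representer theorem.

If $M(0)$ is invertible, one of its columns has unequal entries. By symmetry between the tasks, suppose it is the first. Let $b$ be the multiple of this column with $b_1-b_2=-1/2$. For $y>0$ put $\Omega:=\{(0,1),(y,1),(y,2)\}$, and let $g\in\cS_\Omega$ satisfy $b_0(g)=b$ and $g(y)=(1,1)^\top$. With $\sigma:=b_1+b_2$ we have
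$$
\phi(t)=\sigma e^{-|t|}+(1-\sigma e^{-y})\frac{\cosh t}{\cosh y},\qquad|t|\le y .
$$
Hence $g(0)\to(1/2,3/2)^\top$ as $y\to0$. For small $y$ this gives $\|g\|_\Omega=1<\|g\|_\infty$, and Lemma \ref{lem:dual} finishes the proof.
\end{proof}

\end{document}
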